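\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Tail and moments of the cell load in planar Poisson networks with elastic traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the load of the typical base station (BS) of a planar Poisson network serving elastic traffic at a Shannon-type rate, with path-loss exponent $\eta>2$ and bounded interferer marks. Combes and Altman wrote the $N$-th moment of this load as a $2N$-dimensional integral, which is practical for $N\le 2$. We evaluate it for all large $N$ up to a factor $e^{O(N^{1/3})}$. This follows from a tail estimate, uniform in the noise power: a high level is exceeded with probability $\exp(-J+O(J^{1/3}))$, where $J$ is an infimum over planar convex sets. Without noise, $J$ is proportional to the square root of the level. With fixed positive noise, $J$ is asymptotic to an explicit multiple of the level to the power $2/(\eta+2)$. In that case heavily loaded cells converge in shape to one petal of a sinusoidal spiral, with the BS at its corner. The moments determine the distribution of the load if and only if there is no noise.
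\end{abstract}

\section{Introduction}

A base station (BS) serving elastic traffic behaves as a processor sharing queue \cite{BP}. Its \emph{load} is the integral over its cell of the traffic density divided by the data rate, and its queue is unstable when the load exceeds $1$. When the BSs form a Poisson point process (PPP) the load is random, and the proportion of overloaded BSs is a tail probability.

Two effects can make a load large. A big cell collects much traffic, but it requires a region with no other BS. Strong interference lowers the data rates, but it requires many BSs just outside that region. The tail of the load depends on how these effects are balanced, and on the shape of the cell.

\underline{Related work}:

The model is due to Combes and Altman \cite{CA}. Their main theorem for plane networks expresses the $N$-th moment of the load as an integral over $N$ points of the plane. They use it for $N=1,2$, as its cost is exponential in $N$, and they observe numerically that a gamma distribution with these two moments gives a good fit. Foss and Zuyev \cite{FZ} had obtained two moments and tail bounds for functionals without interference. A mean cell approximation is developed in \cite{BJK}. In \cite{GDC} the load distribution of noise-limited networks is approximated using circular cells with gamma distributed area, and the case with interference is left open. Large deviations of the interference at a fixed receiver are studied in \cite{GT}.

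The closest results on large cells are those of Hug, Reitzner and Schneider \cite{HRS} and Hug and Schneider \cite{HS}. For an increasing homogeneous functional of the cell alone, \cite{HS} gives the logarithmic tail and the limit shapes in terms of the constant and the extremal bodies of an isoperimetric problem. We borrow from these works the idea of a union bound over convex sets inscribed in the cell. Their theorems do not cover the load, which depends on all the points of the PPP. Cells conditioned to contain a given convex set are studied in \cite{CDE}. The Euler--Lagrange equation of our isoperimetric problem is a case of the planar $L_p$ dual Minkowski equation. Li and Wan \cite{LW}, following Andrews \cite{An}, classified its solutions with the origin in the interior. Our extremal set has the origin on its boundary.

\underline{Our contribution}:

We treat elastic traffic with power law path-loss and bounded marks (Assumptions~\ref{a:path} and~\ref{a:rate}), without approximating the cell or the interference. We obtain the tail of the load and all its high moments, with error terms that are uniform in the noise power (Theorems~\ref{th:tail} and~\ref{th:moments}). We solve the isoperimetric problem which governs the noise-limited regime (Theorem~\ref{th:iso}). This gives the tail constant in closed form and the limit shape in that regime (Theorems~\ref{th:regimes} and~\ref{th:shape}). We show that the moment formula of \cite{CA} characterizes the distribution exactly when there is no noise (Theorem~\ref{th:det}). To our knowledge, not even the order of the logarithmic tail was known in the presence of interference.

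Section~\ref{sec:model} describes the model. Section~\ref{sec:plane} states the general estimates, and Section~\ref{sec:regimes} makes them explicit in the two extreme regimes and in dense networks. Section~\ref{sec:conclusion} concludes. Auxiliary results and the longer proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{The basic model}
We work under Palm probability: there is a BS at $0$, and the other BSs form a PPP $\Phi$ of intensity $\lambda$ on $\RR^2$, which we identify with the complex plane. The typical cell is
\[ \cC=\{z: |z|\le |z-x| \text{ for all } x\in\Phi\}. \]
The interference and the signal to interference plus noise ratio (SINR) at $z$ are
\[ \mathcal I(z)=\sum_{x\in\Phi}G_x\,h(|z-x|),\qquad S(z)=\frac{h(|z|)}{N_0+\mathcal I(z)}, \]
where $N_0\ge0$ is the noise power. The marks $G_x$ are i.i.d.\ copies of a variable $G$, independent of $\Phi$.

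\begin{assumption}[Power law path-loss, bounded marks]\label{a:path}
$h(r)=Pr^{-\eta}$ with $P>0$ and $\eta>2$. Also $0\le G\le 1$ and $\EE G>0$.
\end{assumption}

This includes $G\equiv1$, hard frequency reuse and independently silenced interferers. It excludes log-normal shadowing. Throughout, $q=\eta+2$.

\subsection{Data rate and traffic}
Users arrive with intensity $\lambda_{us}$, request a mean amount of data $\sigma$, and have data rate $R(S(z))$. The load is
\[ \rho_0=\sigma\lambda_{us}\int_{\cC}\frac{dz}{R(S(z))}. \]

\begin{assumption}[Shannon-type rate]\label{a:rate}
$R$ is concave and nondecreasing, and there are $w_0>0$ and $a_0\ge0$ such that $w_0S/(1+a_0S)\le R(S)\le w_0S$ for all $S\ge0$.
\end{assumption}

The Shannon rate $w_0\log(1+S)$ satisfies this with $a_0=1/2$, and the linear rate with $a_0=0$. So does the Rayleigh fading rate with $a_0=1$, since $\int_0^\infty\log(1+yS)e^{-y}dy=\int_0^\infty \frac{S}{1+yS}e^{-y}dy\ge \frac S{1+S}$. Both assumptions are in force from now on.

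Let $\psi(u)=w_0/R(1/u)$. Then $\psi$ is nondecreasing, $\psi(u)/u$ is nonincreasing, and $u\le\psi(u)\le u+a_0$. Multiplying all lengths by $\sqrt\lambda$ gives
\begin{equation}\label{eq:rho}
\rho_0=\frac{\gamma}{\lambda}\,\rho,\qquad
\rho=\int_{\cC}\psi\Big(\nu|z|^\eta+\sum_{x\in\Phi}G_x\frac{|z|^\eta}{|z-x|^\eta}\Big)dz,\qquad
\gamma=\frac{\sigma\lambda_{us}}{w_0},\quad \nu=\frac{N_0}{P\lambda^{\eta/2}},
\end{equation}
where $\Phi$ now has intensity $1$. We study the normalized load $\rho$.

Unless stated otherwise, the positive constants $c,C$, the constants in $O(\cdot)$ and the thresholds meant by ``large'' depend only on $\eta$, $a_0$ and the law of $G$. In particular they do not depend on $\nu$.

\subsection{The rate function}
Let $\cK$ be the family of compact convex sets with nonempty interior which contain $0$, possibly on their boundary. For $K\in\cK$, let $|K|$ be its area, $H_K$ its support function and $r(K)=\max_{z\in K}|z|$. We write $D(z,r)$ for the open disk and $d_H$ for the Hausdorff distance.

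We have $K\subset\cC$ if and only if $\Phi$ has no point in
\[ \cB(K)=\bigcup_{z\in K}D(z,|z|)=\{x: 0<|x|<2H_K(x/|x|)\}. \]
Define
\begin{gather*}
B(K)=|\cB(K)|=2\int_0^{2\pi}H_K(e^{i\theta})^2d\theta,\qquad V(K)=\int_K|z|^\eta dz,\\
g_K(x)=\int_K\min\Big\{1,\frac{|z|^\eta}{|z-x|^\eta}\Big\}dz,\qquad
\Lambda_K(s)=\int_{\RR^2\setminus\cB(K)}\big(\EE e^{sGg_K(x)}-1\big)dx .
\end{gather*}
For $t>0$ and $\nu\ge0$ the rate function is
\begin{equation}\label{eq:J}
J(t,\nu)=\inf_{K\in\cK}J_K(t,\nu),\qquad J_K(t,\nu)=B(K)+\sup_{s\ge0}\big[s(t-\nu V(K))-\Lambda_K(s)\big].
\end{equation}
The first term of $J_K$ is the cost of emptying $\cB(K)$. The second is the cost of producing, by interference, the part of the load that noise does not provide. The natural scale of $J$ is
\[ T=T(t,\nu)=\min\{t^{1/2},(t/\nu)^{2/q}\},\qquad T(t,0)=t^{1/2}. \]

\section{Tail and moments of the load}\label{sec:plane}

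\subsection{Tail of the cell load}
The proof of the following theorem is given in Appendix~\ref{p:tail}.

\begin{theorem}\label{th:tail}
For all $t>0$ and $\nu\ge0$ we have $cT\le J(t,\nu)\le CT$. If moreover $T\ge C$, then
\[ c\,T^{-1/2}\,e^{-J(t,\nu)}\;\le\;\PP(\rho>t)\;\le\;e^{-J(t,\nu)+CT^{1/3}} . \]
\end{theorem}

The function $J$ does not depend on $\psi$. Hence, at this precision, the rate function $R$ matters only through its slope $w_0$ at zero SINR.

\subsection{Moments of the cell load}
Let $f(z)$ denote the integrand in \eqref{eq:rho}. The moment formula of \cite{CA} reads
\begin{equation}\label{eq:CA}
\EE\rho^N=\int_{(\RR^2)^N}\EE\Big[\prod_{j=1}^Nf(z_j)\,\Big|\,z_1,\dots,z_N\in\cC\Big]\exp\Big(-\Big|\bigcup_{j=1}^N D(z_j,|z_j|)\Big|\Big)dz_1\cdots dz_N .
\end{equation}
Theorem~\ref{th:moments}, proved in Appendix~\ref{p:moments}, evaluates these integrals through the single function $J$.

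\begin{theorem}\label{th:moments}
Let $M_N=\sup_{t>0}\,[N\log t-J(t,\nu)]$. For all $\nu\ge0$ and $N\ge C$,
\[ c\,N^{-1/2}e^{M_N}\;\le\;\EE\rho^N\;\le\;e^{M_N+CN^{1/3}} . \]
\end{theorem}

\section{Noise-limited and interference-limited networks}\label{sec:regimes}

\subsection{An isoperimetric inequality}
When noise dominates, \eqref{eq:J} asks for the smallest value of $B(K)$ given $V(K)$. Define the \emph{petal}
\[ \cP=\{re^{i\varphi}:\ |\varphi|\le\pi/\eta,\ \ 0\le r\le\cos^{2/\eta}(\eta\varphi/2)\} \]
and the constants
\[ V_*=\frac{2\sqrt\pi\;\Gamma(3/2+2/\eta)}{\eta\,q\;\Gamma(2+2/\eta)},\qquad B_*=q^2V_*,\qquad \tau=B_*V_*^{-2/q}. \]
The next theorem is purely geometric and also holds for $\eta=2$. It is proved in Appendix~\ref{p:iso}.

\begin{theorem}\label{th:iso}
Let $\eta\ge2$. Then $\cP\in\cK$, $V(\cP)=V_*$ and $B(\cP)=B_*$. Every $K\in\cK$ satisfies
\[ B(K)\ge\tau\,V(K)^{2/q}, \]
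with equality if and only if $K=ue^{i\theta}\cP$ for some $u>0$ and $\theta\in\RR$.
\end{theorem}

For $\eta=2$, $\cP$ is a disk with $0$ on its boundary, and the inequality is
\begin{equation}\label{eq:iso2}
24\pi\int_K|z|^2dz\le B(K)^2 .
\end{equation}
For $\eta=4$, $\cP$ is one lobe of the lemniscate of Bernoulli and $\tau=576^{1/3}\approx8.32$. A disk centered at the BS would give $(192\pi^2)^{1/3}\approx12.37$ instead.

\subsection{The two regimes}
Let $\kappa=J(1,0)$, which is positive and finite by Theorem~\ref{th:tail}. The regime is decided by the parameter $\omega=\nu\,t^{(\eta-2)/4}$.

\begin{theorem}\label{th:regimes}
(i) If $\omega\le1$, then $J(t,\nu)=\kappa\sqrt t\,(1+O(\omega))$.

(ii) If $\omega\ge1$, then $J(t,\nu)=\tau\,(t/\nu)^{2/q}\,(1+O(\omega^{-4/q}))$.
\end{theorem}

The proof is in Appendix~\ref{p:regimes}.

\begin{corollary}\label{cor:explicit}
Let $t\to\infty$ and $N\to\infty$.

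(i) If $\nu=0$, then
\[ \log\PP(\rho>t)=-\kappa\sqrt t+O(t^{1/6}),\qquad \EE\rho^N=(2N)!\,\kappa^{-2N}e^{O(N^{1/3})}. \]

(ii) If $\nu>0$ is fixed, then
\[ \log\PP(\rho>t)\sim-\tau\,(t/\nu)^{2/q},\qquad (\EE\rho^N)^{1/N}\sim\nu\Big(\frac{qN}{2e\tau}\Big)^{q/2}. \]
\end{corollary}
\begin{proof}
The tails follow from Theorems~\ref{th:tail} and~\ref{th:regimes}. For the moments, use Theorem~\ref{th:moments} and the identity $\sup_t[N\log t-at^\beta]=(N/\beta)\log(N/(ea\beta))$. In case (i), $J=\kappa\sqrt t$ exactly, and Stirling's formula concludes. In case (ii), for each $\epsilon>0$, $J$ lies between $(1\pm\epsilon)\tau(t/\nu)^{2/q}$ up to additive constants independent of $t$.
\end{proof}

So for every $\eta>2$ the load has no exponential moment. A gamma distribution may fit the bulk, as observed in \cite{CA}, but it always underestimates the far tail.

We have no closed form for $\kappa$. The following description is proved in Appendix~\ref{p:kappa}.

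\begin{proposition}\label{prop:kappa}
We have $\kappa^2=4\inf_{K\in\cK}\max_{s\ge0}s\,(B(K)-\Lambda_K(s))$. For all $u>0$,
\[ \kappa^2\ge16u\Big(1-\frac{\phi(u)}6\Big),\qquad\text{where }\ \phi(u)=\sum_{n\ge1}\frac{2\,\EE[G^n]\,u^n}{n!\,(n\eta-2)} . \]
For a fixed law of $G$, $\kappa^2\sim12(\eta-2)/\EE G$ as $\eta\to2^+$.
\end{proposition}

\subsection{Shape of heavily loaded cells}
A cell with large area is close to a disk \cite{HRS}. In the presence of noise, a cell with large load has a different shape, and its BS is near a corner of angle $2\pi/\eta$. Let $\Delta(K)=\min_\theta d_H(K,e^{i\theta}\cP)$.

\begin{theorem}\label{th:shape}
Fix $\nu>0$ and $\epsilon>0$, and let $\ell=(t/(\nu V_*))^{1/q}$. There are $c_\epsilon>0$ and $t_0=t_0(\nu,\epsilon)$ such that for $t\ge t_0$,
\[ \PP\big(\Delta(\cC/\ell)>\epsilon\ \big|\ \rho>t\big)\le e^{-c_\epsilon\ell^2}. \]
\end{theorem}

The proof is in Appendix~\ref{p:shape}.

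\subsection{Recovering the distribution from the moments}
Formula \eqref{eq:CA} gives every moment, so one may ask whether it determines the distribution. The answer is proved in Appendix~\ref{p:det}.

\begin{theorem}\label{th:det}
If $N_0=0$, the law of the load is the only probability distribution on $[0,\infty)$ with the moments \eqref{eq:CA}. If $N_0>0$, infinitely many distributions on $[0,\infty)$ have these moments.
\end{theorem}

\subsection{Dense networks}
Increasing $\lambda$ changes both the level $t$ and the noise parameter $\nu$, so the uniformity in Theorem~\ref{th:tail} is needed here.

\begin{corollary}
Let $\lambda\to\infty$ with all other parameters fixed, including $N_0\ge0$. The proportion of overloaded BSs is
\[ \PP(\rho_0>1)=\exp\Big(-\kappa\sqrt{\frac{w_0\lambda}{\sigma\lambda_{us}}}+O(\lambda^{1/6})\Big), \]
where the implied constant depends on the fixed parameters.
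\end{corollary}
\begin{proof}
By \eqref{eq:rho} we take $t=\lambda/\gamma$. Then $\omega=O(\lambda^{-q/4})$, so $\omega\sqrt t\to0$. Apply Theorems~\ref{th:tail} and~\ref{th:regimes}(i).
\end{proof}

Thus the density needed for an overload probability $p$ grows like $\gamma\kappa^{-2}\log^2(1/p)$ as $p\to0$.

\section{Conclusion}\label{sec:conclusion}
For planar Poisson networks with elastic traffic, power law path-loss and bounded marks, we have obtained the tail and the high moments of the cell load, uniformly in the noise power. The tail is a stretched exponential, with exponent $1/2$ without noise and $2/(\eta+2)$ with fixed positive noise. In the second case the constant and the limit shape are explicit, and the moments do not determine the distribution. We have not identified the optimal shapes in the interference-limited regime, and we do not claim that the error exponent $1/3$ is optimal.

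\appendices

\section{Auxiliary results}

\subsection{Two known results}

\begin{proposition}[Bronshtein \cite{Br}]\label{prop:entropy}
For $0<\epsilon<1$, the nonempty compact convex subsets of the closed unit disk can be split into at most $\exp(C\epsilon^{-1/2})$ classes of $d_H$-diameter at most $\epsilon$.
\end{proposition}

\begin{proposition}[Berry--Esseen bound for shot noise \cite{La}]\label{prop:BE}
Let $X$ be the sum of the points of a PPP on $(0,1]$ with intensity measure $\Pi$, where $0<\int u\,\Pi(du)<\infty$. Let $v=\int u^2\Pi(du)$. The distribution function of $(X-\EE X)/\sqrt v$ differs from the standard normal one by at most $C_0v^{-3/2}\int u^3\Pi(du)\le C_0v^{-1/2}$, where $C_0$ is an absolute constant.
\end{proposition}

\subsection{The load carried by a convex set}
For $K\in\cK$ let $W(K)=\nu V(K)+\sum_{x\in\Phi}G_xg_K(x)$, which is nondecreasing in $K$. For $z\in\cC$ and $x\in\Phi$ the truncation in $g_{\cC}$ has no effect, so
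\begin{equation}\label{eq:W}
W(\cC)\le\rho\le W(\cC)+a_0|\cC| .
\end{equation}
The event $K\subset\cC$ has probability $e^{-B(K)}$. Given this event, $\Phi$ is a PPP outside $\cB(K)$, and $\Lambda_K$ is the logarithmic moment generating function of $W(K)-\nu V(K)$. The Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\PP(K\subset\cC,\ W(K)>t)\le e^{-J_K(t,\nu)} .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $K\in\cK$ and $r=r(K)$. For all $z\in K$ and $x\in\RR^2$,
\begin{equation}\label{eq:kernel}
\min\Big\{1,\frac{|z|^\eta}{|z-x|^\eta}\Big\}\le\frac{3^\eta}{(1+|x|/r)^{\eta}},\qquad
\frac{3^{-\eta-2}|K|}{(1+|x|/r)^{\eta}}\le g_K(x)\le|K| .
\end{equation}
If $K'\in\cK$ and $K'\subset K$, then
\begin{equation}\label{eq:inner}
W(K')\ge\big(1-9^{\eta+1}|K\setminus K'|/|K|\big)W(K).
\end{equation}
Finally,
\begin{equation}\label{eq:apriori}
J_K(t,\nu)\ge B(K)\ge\pi r^2,\qquad J_K(t,\nu)\ge\frac{t-\nu V(K)}{|K|}-Cr^2 .
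\end{equation}
\end{lemma}
\begin{proof}
The quantity $\max(|z|,|z-x|)$ lies between $(|z|+|x|)/3$ and $|z|+|x|$. So the minimum in \eqref{eq:kernel} lies between $(1+|x|/|z|)^{-\eta}$ and $3^\eta(1+|x|/|z|)^{-\eta}$. Take $z_0\in K$ with $|z_0|=r$. The set $\frac23z_0+\frac13K\subset K$ has area $|K|/9$, and $|z|\ge r/3$ on it. This proves \eqref{eq:kernel}, and also $V(K)\ge3^{-\eta-2}|K|r^\eta$.

To get \eqref{eq:inner}, integrate the upper bounds over $K\setminus K'$ and compare with these lower bounds on $g_K$ and $V(K)$.

The first part of \eqref{eq:apriori} holds since $D(z_0,r)\subset\cB(K)$. For the second, take $s=1/|K|$ in \eqref{eq:J}. Since $e^u-1\le2u$ on $[0,1]$ and $\eta>2$, we have $\Lambda_K(1/|K|)\le2\int g_K/|K|\le Cr^2$.
\end{proof}

\subsection{Properties of the rate function}
For $u>0$ we have $B(uK)=u^2B(K)$, $V(uK)=u^qV(K)$ and $\Lambda_{uK}(s)=u^2\Lambda_K(u^2s)$. Therefore
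\begin{equation}\label{eq:scaling}
J_{uK}(u^4t,u^{2-\eta}\nu)=u^2J_K(t,\nu).
\end{equation}
In particular $J(t,0)=\kappa\sqrt t$. Since $J$ is nonincreasing in $\nu$, the choice $u^4=1-\epsilon$ gives
\begin{equation}\label{eq:cont}
J((1-\epsilon)t,\nu)\ge(1-\epsilon)J(t,\nu),\qquad 0<\epsilon<1 .
\end{equation}
We now write $J$ and $J_K$ for the values at $(t,\nu)$. By the definition of $T$, $t=\max(T^2,\nu T^{q/2})$.

\begin{lemma}\label{lem:loc}
There are constants $c_1,C_1,L,\delta>0$ such that $c_1T\le J\le C_1T$ and the following holds. Let
\[ \cK_T=\{K\in\cK:\ r(K)^2\le LT,\ |K|\ge\delta T\}. \]
Then $J_K\ge J+T$ for $K\notin\cK_T$, and $\PP(\rho>t,\ \cC\notin\cK_T)\le e^{-J-T}$ for large $T$.
\end{lemma}
\begin{proof}
Let $K$ be the centered disk of radius $u$. Then $\nu V(K)+\Lambda_K'(0)\ge c(\nu u^q+u^4)$, which is at least $t$ for $u^2=CT$. By convexity of $\Lambda_K$ the supremum in \eqref{eq:J} is then $0$. So $J\le4\pi u^2=C_1T$.

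Take any $L,\delta>0$ with $1/\delta\ge L^{\eta/2}$. If $r(K)^2>LT$, then $J_K\ge\pi LT$. If $r(K)^2\le LT$ and $|K|\le\delta T$, then $\nu V(K)/|K|\le\nu(LT)^{\eta/2}\le L^{\eta/2}t/T$. So \eqref{eq:apriori} and $t\ge T^2$ give
\begin{equation}\label{eq:thin}
J_K\ge(1/\delta-L^{\eta/2}-CL)\,T .
\end{equation}
With $\delta=\pi L$ these two cases cover $\cK$, and taking $L$ small yields $J\ge c_1T$.

We now bound the probabilities of the same two cases. If $r(\cC)\ge r$, some disk $D(z,r)$ with $|z|=r$ is empty. It contains a disk of radius $r/2$ centered at one of seven fixed equally spaced points of the circle $|z|=r$. Hence
\[ \PP(r(\cC)^2>LT)\le7e^{-\pi LT/4}. \]
If $r(\cC)^2\le LT$ and $|\cC|\le\delta T$, then \eqref{eq:W} and \eqref{eq:kernel} give
\[ \rho\le\delta T\,(a_0+L^{\eta/2}t/T+Y),\qquad Y=3^\eta\sum_{x\in\Phi}\big(1+|x|/\sqrt{LT}\big)^{-\eta}. \]
In this case $\rho>t$ forces $Y>(1/\delta-L^{\eta/2})T-a_0$. Since $\EE e^Y\le e^{CLT}$, this has probability at most $\exp(a_0-(1/\delta-L^{\eta/2}-CL)T)$.

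Choose $L=2(C_1+2)$, and then $\delta$ so small that $1/\delta-L^{\eta/2}-CL\ge C_1+2$ both here and in \eqref{eq:thin}. The remaining claims follow from $J\le C_1T$.
\end{proof}

\begin{lemma}\label{lem:net}
For $0<\epsilon<1$ there is a family $\cN\subset\cK$ of at most $\exp(C\epsilon^{-1/2})$ sets such that every $K\in\cK_T$ contains some $K'\in\cN$ with $|K\setminus K'|\le2\epsilon|K|$ and $d_H(K,K')\le2\epsilon\sqrt{LT}$.
\end{lemma}
\begin{proof}
The inradius of a convex set is at least its area divided by its perimeter. So each $K\in\cK_T$ contains a closed disk $\bar D(p,\varrho)$ with $\varrho=c\sqrt T$. By Proposition~\ref{prop:entropy}, split $\cK_T$ into at most $\exp(C\epsilon^{-1/2})$ classes of diameter at most $\epsilon\varrho$. For each class, put in $\cN$ the intersection of its members.

If $K_1$ is in the class of $K$, then
\[ (1-\epsilon)K+\epsilon p+\bar D(0,\epsilon\varrho)\ \subset\ K\ \subset\ K_1+\bar D(0,\epsilon\varrho). \]
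Comparing support functions gives $(1-\epsilon)K+\epsilon p\subset K_1$. So the intersection $K'$ contains $0$ and satisfies $(1-\epsilon)K+\epsilon p\subset K'\subset K$. Both bounds follow.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:tail}}\label{p:tail}
The bounds on $J$ are part of Lemma~\ref{lem:loc}. Let $T$ be large.

\emph{Upper bound.} Take $\cN$ from Lemma~\ref{lem:net} with $\epsilon=T^{-2/3}$. Suppose that $\rho>t$ and $\cC\in\cK_T$. By \eqref{eq:W} and $t\ge T^2$,
\[ W(\cC)>t-a_0\pi LT\ge(1-C/T)\,t. \]
By \eqref{eq:inner}, the set $K'\in\cN$ associated with $\cC$ satisfies
\begin{equation}\label{eq:witness}
K'\subset\cC,\qquad d_H(K',\cC)\le CT^{-1/6},\qquad W(K')>t':=(1-CT^{-2/3})\,t .
\end{equation}
A union bound with \eqref{eq:chernoff} and Lemma~\ref{lem:loc} gives
\[ \PP(\rho>t)\le e^{-J-T}+e^{CT^{1/3}}e^{-J(t',\nu)}. \]
By \eqref{eq:cont} and $J\le C_1T$ we have $J(t',\nu)\ge J-CT^{1/3}$. This proves the upper bound.

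\emph{Lower bound.} Choose $K$ with $J_K<J+1$. Then $K\in\cK_T$, so $r=r(K)$ satisfies $cT\le r^2\le CT$. Let
\[ X=\frac1{|K|}\sum_{x\in\Phi\setminus\cB(K)}G_xg_K(x),\qquad y=\frac{t-\nu V(K)}{|K|}. \]
If $K\subset\cC$ then $\rho\ge W(K)$. By independence,
\begin{equation}\label{eq:low}
\PP(\rho>t)\ge e^{-B(K)}\,\PP(X>y).
\end{equation}
The variable $X$ is the sum of the points of a PPP on $(0,1]$. Its intensity measure $\Pi$ satisfies, for some constant $u_0>0$,
\begin{equation}\label{eq:Pi}
\int u\,\Pi(du)\le CT,\qquad \Pi([u_0,1])\ge cT .
\end{equation}
Both bounds come from \eqref{eq:kernel}. For the second, count the points with $2r<|x|<3r$ and $G_x\ge\EE G/2$, which lie outside $\cB(K)$.

Let $\Lambda(s)=\Lambda_K(s/|K|)=\int(e^{su}-1)\Pi(du)$. Let $s\ge0$ solve $\Lambda'(s)=\mu$, where $\mu=\max(y,\Lambda'(0))$. Then
\[ J_K-B(K)=s\mu-\Lambda(s)=\int\big(sue^{su}-e^{su}+1\big)\Pi(du). \]
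The left side is at most $CT$. The integrand is a nonnegative, increasing and unbounded function of $su$. So \eqref{eq:Pi} forces $s\le C$.

Under the tilted probability $d\tilde\PP=e^{sX-\Lambda(s)}d\PP$ the intensity measure is $e^{su}\Pi(du)$. Then $X$ has mean $\mu$ and, by \eqref{eq:Pi}, a variance $v\in[cT,CT]$. Let $d=6C_0+3$. For large $T$ the standard normal density exceeds $1/3$ on $[0,d/\sqrt v]$, and Proposition~\ref{prop:BE} gives
\[ \tilde\PP(\mu<X\le\mu+d)\ge(d/3-2C_0)\,v^{-1/2}=v^{-1/2}. \]
Hence
\[ \PP(X>y)\ge e^{\Lambda(s)-s\mu-sd}\,v^{-1/2}\ge cT^{-1/2}e^{B(K)-J_K}. \]
Inserting this in \eqref{eq:low} concludes the proof. \qed

\subsection{Proof of Theorem~\ref{th:moments}}\label{p:moments}
Let $t_N=\max(N^2,\nu N^{q/2})$, so that $T(t_N,\nu)=N$. For $u>0$, the ratio $T(ut_N,\nu)/N$ lies between $u^{1/2}$ and $u^{2/q}$. By Lemma~\ref{lem:loc}, $M_N\ge N\log t_N-C_1N$.

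Put $a=e^{-C_1-1}$, and choose $b>1$ such that $2\log u+C_1+1\le c_1u^{2/q}/2$ for $u\ge b$. With $t=ut_N$,
\[ t^N\le e^{M_N-N}\quad\text{if }u\le a,\qquad\qquad t^Ne^{-c_1T/2}\le u^{-N}e^{M_N-N}\quad\text{if }u\ge b. \]
So the supremum defining $M_N$ can be restricted to $[at_N,bt_N]$, where $cN\le T\le CN$. The lower bound now follows from $\EE\rho^N\ge t^N\PP(\rho>t)$ and Theorem~\ref{th:tail}.

For the upper bound, split $\EE\rho^N=\int_0^\infty Nt^{N-1}\PP(\rho>t)dt$ at $at_N$ and $bt_N$. On the last piece Theorem~\ref{th:tail} gives $\PP(\rho>t)\le e^{-c_1T/2}$ when $N$ is large. Thus
\[ \EE\rho^N\le e^{M_N-N}+N\log(b/a)\,e^{M_N+CN^{1/3}}+e^{M_N-N}, \]
which proves the result. \qed

\subsection{Proof of Theorem~\ref{th:iso}}\label{p:iso}
We write $B/2-qV$ as a boundary integral and minimize its integrand pointwise. Up to normalization, the parameter $\xi$ and the function $\Theta$ below are the first integral and the period function used in \cite{LW}. No result of \cite{LW} is needed.

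\emph{Step 1: boundary formulas.} Parametrize $\partial K$ counterclockwise by arc length, as $z(s)=re^{i\varphi}$. For almost every $s$ the outer normal is $e^{i(\varphi+\alpha)}$ with $|\alpha|\le\pi/2$, because $0\in K$. Then $r'=-\sin\alpha$ and $r\varphi'=\cos\alpha$. The divergence theorem gives
\begin{equation}\label{eq:Vb}
qV(K)=\oint r^{\eta+1}\cos\alpha\,ds .
\end{equation}
Let $n$ be a unit vector. Along $\partial K$, the function $\langle z,n\rangle_+^2$ rises monotonically from $0$ to $H_K(n)^2$ and falls back. Computing its total variation gives $H_K(n)^2=\oint\langle z,n\rangle_+|\langle z',n\rangle|\,ds$. We integrate over $n$, using $\int_{-\pi/2}^{\pi/2}\cos\theta\,|\sin(\theta-\alpha)|\,d\theta=\alpha\sin\alpha+\cos\alpha$, and obtain
\begin{equation}\label{eq:Bb}
B(K)/2=\oint r\,(\alpha\sin\alpha+\cos\alpha)\,ds .
\end{equation}

\emph{Step 2: the petal.} On $\partial\cP$ we have $\alpha=\eta\varphi/2$ and $\cos\alpha=r^{\eta/2}$. The normal angle $\varphi+\alpha=q\varphi/2$ is increasing, and the interior angle at $0$ is $2\pi/\eta\le\pi$. So $\cP$ is convex. In polar coordinates,
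\[ V(\cP)=\frac1q\int r^q\,d\varphi=\frac{2}{\eta q}\int_{-\pi/2}^{\pi/2}\cos^{2+4/\eta}\theta\,d\theta=V_* . \]
The support function equals $r\cos\alpha=r^{q/2}$ in direction $q\varphi/2$, and it vanishes in the remaining directions. Hence $B(\cP)=q\int r^qd\varphi=q^2V_*=B_*$.

\emph{Step 3: a pointwise bound.} Let $a\le b$ be the minimum and the maximum of $r$ on $\partial K$. The function $r^2-r^q$ increases from $0$ to its maximum $\xi_{\max}$, and then decreases. The inequality to be proved is invariant under dilation, so we may assume that
\[ [a,b]=\{r\ge0:\ r^2-r^q\ge\xi\}\qquad\text{for some }\xi\in[0,\xi_{\max}]. \]
Indeed, if $a<b$ we dilate by the factor $u$ with $u^\eta=(b^2-a^2)/(b^q-a^q)$. If $a=b$ we send $a$ to the point where the maximum is attained. Now $b\le1$, and $\xi=0$ if and only if $a=0$, in which case $b=1$.

Put $v_\xi(r)=1-r^\eta-\xi/r^2$, which lies in $[0,1]$ on $[a,b]$. If $a>0$ then $\oint r^{-1}\cos\alpha\,ds=2\pi$. So in all cases \eqref{eq:Vb} and \eqref{eq:Bb} give
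\[ B(K)/2-qV(K)=2\pi\xi+\oint r\,\big(\alpha\sin\alpha+v_\xi(r)\cos\alpha\big)\,ds . \]
Let $m(v)=\arcsin\sqrt v+\sqrt{v(1-v)}$ on $[0,1]$, and $m(v)=0$ for $v<0$. Minimizing $\alpha+v\cot\alpha$ over $(0,\pi/2]$ shows that, for $v\in[0,1]$ and $|\alpha|\le\pi/2$,
\begin{equation}\label{eq:point}
\alpha\sin\alpha+v\cos\alpha\ge m(v)\,|\sin\alpha|,\qquad\text{with equality if and only if }\sin^2\alpha=v .
\end{equation}
Now $|\sin\alpha|=|r'|$, and $r$ travels from $a$ to $b$ and back. Therefore
\begin{equation}\label{eq:Q}
B(K)/2-qV(K)\ \ge\ Q(\xi):=2\pi\xi+2\int_0^1r\,m(v_\xi(r))\,dr .
\end{equation}
For $K=\cP$ we have $\xi=0$ and equality throughout, so $Q(0)=B_*/2-qV_*$.

\emph{Step 4: $Q(\xi)>Q(0)$ for $0<\xi\le\xi_{\max}$.} The function $m$ is absolutely continuous, with $m'(v)=\sqrt{(1-v)/v}$ on $(0,1)$. By Tonelli's theorem,
\[ Q(\xi)-Q(0)=2\int_0^\xi(\pi-\Theta(\zeta))\,d\zeta,\qquad\Theta(\zeta)=\int_{\{v_\zeta>0\}}m'(v_\zeta(r))\,\frac{dr}r . \]
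Fix $0<\zeta<\xi_{\max}$. Put $x=\log r$ and $U(x)=1-v_\zeta(e^x)=e^{\eta x}+\zeta e^{-2x}$. This function is convex, with minimum value $U_0\in(0,1)$. Since $\eta\ge2$, we have $U''\ge4U$. Multiplying by $|U'|$ and integrating from the minimum point gives $U'^2\ge4(U^2-U_0^2)$ on both sides of that point. Changing variables on each side,
\[ \Theta(\zeta)=\int_{\{U<1\}}\sqrt{\frac U{1-U}}\,dx\le\int_{U_0}^1\sqrt{\frac U{1-U}}\frac{dU}{\sqrt{U^2-U_0^2}}<\int_{U_0}^1\frac{dU}{\sqrt{(1-U)(U-U_0)}}=\pi . \]

\emph{Step 5: conclusion.} We have shown that $B(K)/2-qV(K)\ge B_*/2-qV_*$. Divide by $qV_*$, and use $B_*=q^2V_*$ and Bernoulli's inequality:
\[ \frac{V(K)}{V_*}\le1+\frac q2\Big(\frac{B(K)}{B_*}-1\Big)\le\Big(\frac{B(K)}{B_*}\Big)^{q/2}. \]
This is the announced inequality.

Suppose equality holds. Equality in Bernoulli's inequality gives $B(K)=B_*$, and so $V(K)=V_*$. Step 4 gives $\xi=0$. Equality in \eqref{eq:Q} forces $r$ to go monotonically from $0$ to $1$ and back, and by \eqref{eq:point} $\cos\alpha=r^{\eta/2}$ almost everywhere. On the two arcs where $0<r<1$ we get $|d\varphi/dr|=r^{\eta/2-1}(1-r^\eta)^{-1/2}$, so these arcs are rotated copies of the two halves of $\partial\cP$. They are joined by an arc of the unit circle, of some angle $\vartheta\ge0$. Then $V(K)=V_*+\vartheta/q$, so $\vartheta=0$ and $K$ is a rotation of $\cP$. \qed

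\subsection{Proof of Theorem~\ref{th:regimes}}\label{p:regimes}
In \eqref{eq:J} it suffices to consider sets with $J_K\le2C_1T$. By \eqref{eq:apriori} they satisfy $r(K)^2\le CT$, and hence $|K|\le CT$.

(i) Here $T=\sqrt t$, and $J\le J(t,0)=\kappa\sqrt t$. For the sets above, $\nu V(K)\le C\nu T^{q/2}=C\omega t$. If $C\omega<1$, it follows that $J_K\ge J((1-C\omega)t,0)\ge\kappa\sqrt t\,(1-C\omega)$. Otherwise this lower bound is trivial.

(ii) Here $T=(t/\nu)^{2/q}$ and $T^2=\omega^{-4/q}t$. Let $\ell=(t/(\nu V_*))^{1/q}$. Then $\nu V(\ell\cP)=t$, so
\begin{equation}\label{eq:Jup}
J\le B(\ell\cP)=B_*\ell^2=\tau T .
\end{equation}
For the sets above, \eqref{eq:apriori} gives $\nu V(K)\ge t-CT^2=t(1-C\omega^{-4/q})$. By Theorem~\ref{th:iso}, $J_K\ge B(K)\ge\tau T(1-C\omega^{-4/q})$. \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{p:kappa}
Fix $K$ and write $B=B(K)$, $\Lambda=\Lambda_K$. By \eqref{eq:scaling}, for $p>0$,
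\[ J_{\sqrt pK}(1,0)=\sup_{s\ge0}\,[\,p(B-\Lambda(s))+s/p\,]. \]
Let $s_*>0$ maximize $s(B-\Lambda(s))$, so that $B-\Lambda(s_*)=s_*\Lambda'(s_*)>0$. Taking $s=s_*$ shows that the supremum is at least $2\sqrt{s_*(B-\Lambda(s_*))}$ for every $p$. For $p=\Lambda'(s_*)^{-1/2}$ the supremum is attained at $s_*$ and equals this value. This proves the formula for $\kappa$.

If $z\in K$ and $x\notin\cB(K)$ then $|x-z|\ge|z|$. Jensen's inequality in $z$ therefore gives
\[ \Lambda(s)\le\frac1{|K|}\int_K\int_{|x-z|\ge|z|}\Big(\EE e^{s|K|G|z|^\eta/|x-z|^\eta}-1\Big)dx\,dz=\frac{\pi\,\phi(s|K|)}{|K|}\int_K|z|^2dz . \]
Since $H_K$ dominates the radial function of $K$, we have $4|K|\le B$. Take $s=4u/B$. Then $s|K|\le u$, and convexity gives $\phi(s|K|)\le4|K|\phi(u)/B$. With \eqref{eq:iso2} we get $\Lambda(s)\le B\phi(u)/6$, which proves the lower bound.

As $\eta\to2^+$, take $u=3(\eta-2)/(2\EE G)$. Then $\phi(u)\to3$, so $\kappa^2\ge(12+o(1))(\eta-2)/\EE G$. Conversely, $\Lambda(s)\ge s\Lambda'(0)$ gives $\kappa^2\le B^2/\Lambda'(0)$. Let $K$ be a disk of diameter $1$ with $0$ on its boundary. Then $\cB(K)\subset D(z,3)$ for $z\in K$, so
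\[ \Lambda'(0)\ge\frac{2\pi\,3^{2-\eta}\,\EE G}{\eta-2}\int_K|z|^\eta dz . \]
This disk gives equality in \eqref{eq:iso2}, and the matching upper bound follows. \qed

\subsection{Proof of Theorem~\ref{th:shape}}\label{p:shape}
There is $\zeta>0$ such that, for $K\in\cK$,
\begin{equation}\label{eq:stab}
B(K)\le B_*+\zeta\ \text{ and }\ V(K)\ge V_*-\zeta\quad\Longrightarrow\quad\Delta(K)\le\epsilon/2 .
\end{equation}
Otherwise, take counterexamples with $\zeta\to0$. They are uniformly bounded by \eqref{eq:apriori}, so a subsequence converges by the Blaschke selection theorem. By continuity, the limit has $B\le B_*$, $V\ge V_*$ and $\Delta\ge\epsilon/2$. This contradicts Theorem~\ref{th:iso}.

As $t\to\infty$ with $\nu$ fixed, we eventually have $T=V_*^{2/q}\ell^2$, and $T^2=o(t)$. Suppose that $\rho>t$, $\cC\in\cK_T$ and $\Delta(\cC/\ell)>\epsilon$. For large $t$, the set $K'$ in \eqref{eq:witness} has $\Delta(K'/\ell)>\epsilon/2$.

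Every such $K'$ satisfies $J_{K'}(t',\nu)>(B_*+\zeta)\ell^2$. Otherwise \eqref{eq:apriori} would give $B(K'/\ell)\le B_*+\zeta$ and $\nu V(K')\ge t'-O(T^2)=(1-o(1))t$, contradicting \eqref{eq:stab}. The union bound and \eqref{eq:Jup} now give
\[ \PP(\rho>t,\ \Delta(\cC/\ell)>\epsilon)\le e^{-J-T}+e^{CT^{1/3}}e^{-J-\zeta\ell^2}. \]
Dividing by the lower bound of Theorem~\ref{th:tail} proves the result. \qed

\subsection{Proof of Theorem~\ref{th:det}}\label{p:det}
We use two classical devices, Hardy's criterion and an example of Stieltjes (see \cite{Lin}).

\emph{No noise.} Let $X\ge0$ have the same moments as $\rho$, and let $Z=\pm\sqrt X$ with an independent fair sign. By Corollary~\ref{cor:explicit}(i),
\[ \EE e^{sZ}=\sum_{N\ge0}\frac{s^{2N}\,\EE\rho^N}{(2N)!}<\infty\qquad\text{for }|s|<\kappa . \]
This determines the law of $Z$, and hence that of $X$.

\emph{Positive noise.} Constants may now depend on $\nu>0$. A lower bound on the tail is not enough, so we bound the density from below by dilating a triangular cell.

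For a triple of points $y=(y_1,y_2,y_3)$, let $\mathcal T(y)$ be the Voronoi cell of $0$ with respect to $y$. Let $\mathcal Y$ be a neighborhood, within $\{|y_1|=1\}$, of the triple of cube roots of unity. We take it so small that $|y_j|\le2$ and $D(0,1/3)\subset\mathcal T(y)\subset D(0,2)$ for $y\in\mathcal Y$.

For $b>1$ and large $r$, consider two independent events:
\begin{itemize}
\item $\Phi\cap D(0,8br)=\{uy_1,uy_2,uy_3\}$ for some $u\in[r,br]$ and $y\in\mathcal Y$;
\item $\sum_{x\in\Phi,\,|x|\ge8br}|x|^{-\eta}\le1$.
\end{itemize}
The second has probability at least $1/2$, by Markov's inequality. On the first, with the three points labeled at random, $(u,y)$ has density $\frac16e^{-64\pi b^2r^2}u^5$ with respect to $du\,dy$. When both occur, $\cC=u\mathcal T(y)$ and
\[ \rho=F(u):=u^2\int_{\mathcal T(y)}\psi\Big(\nu|uz|^\eta+\sum_{j=1}^3\frac{G_j|z|^\eta}{|z-y_j|^\eta}+\sum_{x\in\Phi,\,|x|\ge8br}\frac{G_x|uz|^\eta}{|uz-x|^\eta}\Big)dz . \]

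Fix $y$, the marks and the outer points. In the last sum $|uz|\le|x|/4$, which has two consequences. First, $c_2u^q\le F(u)\le C_2u^q$, with constants independent of $b$, $r$ and the fixed data. Second, each term inside $\psi$ is nondecreasing in $u$, and nonincreasing after division by $u^{2\eta}$. By the properties of $\psi$, $F$ is then increasing and $F(u)/u^{2+2\eta}$ is nonincreasing.

Choose $b^q=2C_2/c_2$. On $[r,br]$, the function $F$ is Lipschitz with constant $Cr^{q-1}$, and its range contains $[C_2r^q,2C_2r^q]$. We change variables from $u$ to $F(u)$ and integrate over the fixed data. This shows that, on this interval, the law of $\rho$ dominates $cr^{6-q}e^{-64\pi b^2r^2}$ times Lebesgue measure.

Let $r^q$ run over the large powers of $2$, and put $\beta=2/q<1/2$. We obtain $t_1,c_3,C_3>0$ such that the law of $\rho-t_1$ dominates $c_3e^{-C_3x^\beta}dx$ on $[0,\infty)$. For every integer $n\ge0$,
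\[ \int_0^\infty x^ne^{-C_3x^\beta}\sin\big(C_3x^\beta\tan\pi\beta\big)\,dx=0 . \]
Indeed, $\int_0^\infty x^ne^{-\zeta x^\beta}dx=\beta^{-1}\Gamma((n+1)/\beta)\,\zeta^{-(n+1)/\beta}$ is real when $\arg\zeta=\pi\beta$.

So for each $\epsilon\in[-1,1]$, adding $\epsilon c_3e^{-C_3x^\beta}\sin(C_3x^\beta\tan\pi\beta)\,dx$ on $[0,\infty)$ to the law of $\rho-t_1$ gives a probability distribution with the same moments. Shifting back by $t_1$ concludes the proof. \qed

\end{document}
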